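\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dn}[1]{\left\|#1\right\|_*}
\newcommand{\inp}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\alg}[1]{\textnormal{\textsf{#1}}}
\DeclareMathOperator{\vol}{vol}

\title{TILT: Distributed Mean Estimation and Nonconvex Optimization\\ in Every Norm at the Euclidean Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

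\begin{document}
\maketitle

\begin{abstract}
Distributed methods with unbiased compression, such as \alg{DASHA}, rely on independent errors shrinking when they are averaged. In a general norm this can fail, and estimating a mean can take $d$ times more samples than in the Euclidean norm. We prove that the number of \emph{bits} does not suffer this loss. For every norm on $\R^d$, estimating the mean of $n$ distributed unit vectors to accuracy $\delta$ takes $\widetilde\Theta(d\min\{n,\delta^{-2}\})$ bits of interactive communication. The hidden factors do not depend on the norm. Our protocol, \alg{TILT}, contacts one stateless client at a time and never synchronizes the clients. As a consequence, under bounded variance and mean-squared smoothness in any norm, a point with expected gradient norm at most $\epsilon$ can be found with $\tO(d/\epsilon^3)$ bits in total, for any number of clients. This is $d$ times the optimal Euclidean oracle complexity. The results are information-theoretic: local computation is not restricted.
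\end{abstract}

\section{Introduction}

The basic operation of distributed optimization is to average vectors held by different machines. In the Euclidean norm its cost is well understood. With $B$ bits in total, a server can learn the mean of unit vectors in $\R^d$ to accuracy about $\sqrt{d/B}$, however many machines hold them \cite{suresh}. The methods \alg{MARINA} \cite{marina} and \alg{DASHA} \cite{dasha} obtain their communication savings by applying this averaging effect to differences of gradients.

Many current optimizers work in other norms, such as $\ell_\infty$, the spectral norm, or layerwise combinations of operator norms \cite{pethick}. In such geometries the averaging effect can disappear, and more samples are needed. It is then natural to expect that some norms also require more communication. We show that, up to logarithmic factors, the communication cost of averaging is the same in all norms.

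\subsection{Problem formulation}

Let $d\ge2$ and let $\norm{\cdot}$ be any norm on $\R^d$. We write $\dn{\cdot}$ for its dual, $\cB$ and $\cB_*$ for the two unit balls, and $|\cdot|$ for the Euclidean norm. We study two problems.

In \emph{mean estimation}, clients hold vectors drawn from an unknown distribution $P$ with mean $\bar v$. The server must output $g$ with $\E\dn{g-\bar v}\le\delta$. If $n$ nodes hold fixed vectors $v_1,\dots,v_n$, we take $P$ to be uniform on them.

In \emph{nonconvex optimization}, node $i$ has access to a smooth function $f_i$, and the task is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}.
\end{equation}
An \emph{$\epsilon$-solution} is a random point $\widehat x$ with $\E\dn{\nabla f(\widehat x)}\le\epsilon$. The criterion in \cite{dasha} bounds the second moment of the gradient norm, so the accuracy parameter there corresponds to our $\epsilon^2$.

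\subsection{Gradient oracles}

A \emph{sample} $\xi$ consists of a uniformly random node $i$ and a draw of that node's local randomness. Node $i$ can evaluate $\nabla f(x;\xi)$ at any $x$. This covers the three oracles of \cite{dasha}: the vector $\nabla f(x;\xi)$ may be the full gradient of $f_i$, the gradient of a random term of a finite sum, or a stochastic gradient of $f_i$. A \emph{client} is a node together with one sample.

\subsection{Oracle complexity}

The \emph{oracle complexity} is the number of gradient evaluations, summed over the nodes. It depends on the norm through the smallest constant $\tau$ such that
\begin{equation}\label{eq:type}
\E\Big\|\frac1N\sum_{j=1}^N X_j\Big\|_*\le\tau\sqrt{\frac{\E\dn{X_1}^2}{N}}
\end{equation}
for all $N$ and all i.i.d.\ centered random vectors $X_j$. Always $\tau\le\sqrt d$. We have $\tau=1$ for $\ell_2$, and $\tau=\Theta(\sqrt d)$ when $\dn{\cdot}$ is the $\ell_1$ norm.

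\subsection{Unbiased compressors}

An \emph{unbiased compressor} is a random map with $\E\,\cC(v)=v$ whose output has a short description. Its quality is usually measured by a bound $\E|\cC(v)-v|^2\le\omega|v|^2$.

The same bound in another norm does not make averaging effective. Let $\cC(v)$ be $2v$ or $0$ with equal probabilities, so that $\omega=1$ in every norm. If $n\le d$ nodes hold distinct coordinate vectors, then the average of their compressed vectors has $\ell_1$ error exactly $1$.

We use a different measure of quality. For a probability measure $\nu$ on $\cB$ with barycenter $\bar y$, put
\[
\Lambda_\nu(r):=\ln\int e^{\inp{r}{y-\bar y}}\,\nu(dy)\ \ge 0 .
\]
Our compressors depend on a public log-concave measure $\nu$, and they keep $\Lambda_\nu$ of their rescaled output small. All log-concave measures below are probability measures with a density.

\subsection{Communication complexity}

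A protocol is interactive and may be randomized. The transcript and the public coins determine who speaks next, and messages are self-delimiting. The \emph{communication complexity} is the expected number of bits sent by all clients together.

As in \cite{dasha}, messages from the server are free. The server has no input, so these messages are functions of the transcript and the public coins. Our bounds therefore also hold for the total communication in the blackboard model.

The symbols $\tO$ and $\widetilde\Theta$ hide powers of logarithms of $d$ and of dimensionless ratios of the problem parameters. The letter $C$ denotes absolute constants. No hidden factor depends on the norm.

\begin{table}[t]
\caption{Total number of bits, without logarithmic factors. All scale parameters equal $1$, and $n\ge\delta^{-2}$ for mean estimation. The constant $\tau$ from \eqref{eq:type} can be of order $\sqrt d$. The rows marked ``rounding'' use only the direct transmission described in Section~\ref{sec:algorithm}.}
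\label{tab:main}
\centering\small
\begin{tabular}{llll}
\toprule
Problem & Norm & Method & Bits\\
\midrule
Mean estimation & Euclidean & Suresh et al.\ \cite{suresh} & $d/\delta^2$\\
 & any & sampling and rounding & $d\min\{n,\tau^2/\delta^2\}$\\
 & any & \alg{TILT} (Corollary~\ref{cor:centered}) & $d/\delta^2$\\
 & any & lower bound (Theorem~\ref{thm:lower}) & $d/\delta^2$\\
\midrule
Nonconvex optimization & Euclidean & \alg{DASHA-MVR} \cite{dasha} & $d\sqrt n/\epsilon^2$\\
 & any & variance reduction and rounding & $d\min\{n,\tau\sqrt n,\tau^2/\epsilon\}/\epsilon^2$\\
 & any & \alg{TILT-VR} (Theorem~\ref{thm:opt}) & $d\min\{\sqrt n,1/\epsilon\}/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{$\bullet$ Mean estimation.} The Euclidean communication cost is studied in \cite{zhang,braverman,suresh}. Estimation and gradient compression in $\ell_p$ norms are treated in \cite{acharya,mayekar,davies}. For general norms, the number of samples is studied in \cite{lugosi} and the number of statistical queries in \cite{feldman,li}. Both depend strongly on the norm. The standard way to handle an arbitrary norm is to sample and round, or to pass to a John ellipsoid. Either approach costs up to $d^2/\delta^2$ bits.

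\textbf{$\bullet$ Compressed nonconvex optimization.} \alg{DASHA} \cite{dasha} combines the communication cost of \alg{MARINA} with the optimal Euclidean oracle complexity \cite{spider,arjevani}. It does so by handling the oracle error and the compression error separately, and we adopt this separation. For general norms, \alg{EF21-Muon} \cite{ef21muon} uses contractive compressors, and its compression cost does not improve with $n$. Qian et al.\ \cite{qian} use unbiased compressors. They measure variances in the Euclidean norm and pay a norm-equivalence constant.

\textbf{$\bullet$ Tools.} Our only deep ingredient is the comparison of log-concave and Gaussian vectors by Bizeul and Klartag \cite{bk}, one half of which is due to Eldan and Lehec. Lemma~\ref{lem:cover} is a bounded-support form, with logarithmic losses, of the dual Sudakov inequalities studied in \cite{latala,mmp}. Its proof combines Maurey's empirical method with a change of measure.

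The passage from that lemma to Lemma~\ref{lem:code} is an instance of entropy duality up to logarithms. E.~Milman \cite{milman} proved this duality, building on \cite{amst}; we give a direct argument. Lemma~\ref{lem:halving} is related in spirit to recursive regularization \cite{allenzhu}.

We also use continuous exponential weights \cite{cover}, nested variance reduction \cite{snvrg}, and randomized telescoping sums \cite{rhee}, which were applied to compression in \cite{zukerman}. The use of the entropy power inequality for distributed lower bounds follows Oohama \cite{oohama}.

\section{Contributions}

\textbf{$\bullet$ The communication complexity of averaging in every norm.} We prove that it is $\widetilde\Theta(d\min\{n,\delta^{-2}\})$. The upper bound improves the standard one by a factor of up to $d$ (Table~\ref{tab:main}). The lower bound holds for each individual norm, with an absolute constant.

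\textbf{$\bullet$ Nonconvex optimization at the Euclidean cost.} In every norm, our method \alg{TILT-VR} sends at most $\tO(d)$ times as many bits as an optimal Euclidean method makes oracle calls. The constant $\tau$ appears only in the number of gradient evaluations, which is the same as for the method without compression.

\textbf{$\bullet$ No synchronization and no client state.} The bound $\tO(d/\epsilon^3)$ also holds when random clients arrive one at a time, send one message each, and never return.

\textbf{$\bullet$ Scope.} Our protocols are sequential and use codebooks whose existence we prove. We claim neither polynomial running time nor a small number of rounds, and we do not optimize logarithmic factors. The matching lower bound is for mean estimation. We do not prove a bit lower bound for problem \eqref{eq:problem}.

\section{Algorithm Description}\label{sec:algorithm}

Both problems are invariant under linear changes of coordinates. By John's theorem we may therefore assume that
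\begin{equation}\label{eq:john}
|y|\le\sqrt d\quad\text{for all }y\in\cB,\qquad |v|\le\dn{v}\quad\text{for all }v\in\R^d.
\end{equation}
Given a tolerance $\eta\in(0,1/4]$, define
\begin{equation}\label{eq:params}
\ell:=\Big\lceil\log_2\frac d{\eta^2}\Big\rceil\ge4,\qquad \mu_k:=\frac{2^{-k}}\eta,\qquad K:=\Big\lceil\frac d{\ell\eta^2}\Big\rceil .
\end{equation}

Algorithm~\ref{alg:tilt} improves an estimate $g_k$ over $\ell$ phases. In phase $k$, it looks for a direction in which $g_k$ is wrong, by approximately maximizing $\inp{y}{\bar v-g_k}-\frac{\mu_k}2|y|^2$ over $y\in\cB$. It then moves $g_k$ in that direction and halves $\mu_k$.

The maximization uses exponential weights. Its state is a log-concave measure $\nu_t$, specified by one vector and one scalar. Each client compresses its vector for this particular measure, using the compressor $\cC_{\nu_t}$ of Theorem~\ref{thm:compressor}. The messages thus need to be accurate only against the current search distribution. At no point do we need their average to be close to $\bar v$ in norm, and this is why $\tau$ does not appear.

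\begin{algorithm}[h]
\caption{\alg{TILT}}\label{alg:tilt}
\begin{algorithmic}[1]
\STATE \textbf{Input:} access to clients with vectors from $P$, tolerance $\eta\in(0,1/4]$
\STATE $g_0=0$
\FOR{$k=0,\dots,\ell-1$}
\STATE $\psi_k(y)=\inp{y}{g_k}+\frac{\mu_k}2|y|^2$
\FOR{$t=1,\dots,K$}
\STATE Let $\nu_t$ have density proportional to $\exp\big(\eta\inp{y}{\sum_{s<t}m_s}-\eta t\,\psi_k(y)\big)$ on $\cB$
\STATE Let $y_t$ be the barycenter of $\nu_t$
\STATE A client with an independent vector $v_t\sim P$ sends $m_t=\cC_{\nu_t}(v_t)$
\ENDFOR
\STATE $z_k=\frac1K\sum_{t=1}^K y_t$ \ and \ $g_{k+1}=g_k+\mu_kz_k$
\ENDFOR
\STATE \textbf{Output:} $g_\ell$
\end{algorithmic}
\end{algorithm}

\emph{Centered} \alg{TILT} with scale $S>0$ adds one preliminary step. A client with $v_0\sim P$ sends a vector $c$ with $\dn{c-v_0}\le S$. The server then runs Algorithm~\ref{alg:tilt} on the law of $(v-c)/S$ and returns $c+Sg_\ell$.

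For optimization we use a routine $\alg{Mean}(v,s,\delta)$. Here $v=v(\xi)$ is a vector that the owner of $\xi$ can compute, and $\E\dn{v-\E v}^2\le s^2$. The routine draws a cohort of $\lfloor4\tau^2s^2/\delta^2\rfloor+1$ fresh samples and learns the cohort average to accuracy $\delta/2$ in one of two ways.
\begin{itemize}
\item If $s^2/\delta^2\le n$, it runs centered \alg{TILT} with $S=\max\{s,\delta\}$ on the uniform distribution over the cohort.
\item Otherwise it uses \emph{direct transmission}. Each node that owns cohort members sends their average, rounded to accuracy $\delta/2$. The server forms the weighted mean.
\end{itemize}
Algorithm~\ref{alg:vr} applies this routine to gradient differences at dyadic time scales.

\begin{algorithm}[h]
\caption{\alg{TILT-VR}}\label{alg:vr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $x^0$, stepsize $\gamma$, number of steps $T$, depth $J$, accuracy $\delta$, constants $\sigma,L_\sigma$
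\FOR{$t=0,\dots,T-1$}
\IF{$2^J$ divides $t$}
\STATE $g^t=\alg{Mean}\big(\nabla f(x^t;\xi),\ \sigma,\ \delta\big)$
\ELSE
\STATE Let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$
\STATE $g^t=g^{t'}+\alg{Mean}\big(\nabla f(x^t;\xi)-\nabla f(x^{t'};\xi),\ L_\sigma\gamma2^j,\ \delta\big)$
\ENDIF
\STATE $x^{t+1}=x^t-\gamma u^t$, where $u^t\in\arg\max_{u\in\cB}\inp{g^t}{u}$
\ENDFOR
\STATE \textbf{Output:} a uniformly random point $\widehat x$ among $x^0,\dots,x^{T-1}$
\end{algorithmic}
\end{algorithm}

\section{Assumptions}

The following assumptions are needed only for the optimization results. Nothing is assumed about the norm.

\begin{assumption}\label{ass:smooth}
We have $f(x^0)-\inf f\le\Delta$, and $\dn{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{ass:variance}
For all $x$, we have $\E\nabla f(x;\xi)=\nabla f(x)$ and $\E\dn{\nabla f(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
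\end{assumption}

\begin{assumption}\label{ass:mss}
For all $x,y$,
\[
\E\dn{\nabla f(x;\xi)-\nabla f(y;\xi)-(\nabla f(x)-\nabla f(y))}^2\le L_\sigma^2\norm{x-y}^2 .
\]
\end{assumption}

Our sample $\xi$ includes the choice of a node. Thus, unlike in \cite{dasha}, the constants $\sigma$ and $L_\sigma$ measure both local noise and the differences between nodes.

\section{Theoretical Convergence Rates}

All proofs are in the appendix.

\subsection{Mean Estimation (\alg{TILT})}

We begin with the compressor. It is exactly unbiased for a fixed rounding of its input. On unit vectors it sends a polylogarithmic number of bits on average.

\begin{theorem}\label{thm:compressor}
Fix $\eta\in(0,1/4]$ and write $a(v):=\lfloor\dn{v}\rfloor+1$. There is a map $v\mapsto\tilde v$ with $\dn{\tilde v}\le a(v)$ and $\dn{\tilde v-v}\le\eta a(v)$ that has the following property. For every log-concave measure $\nu$ on $\cB$ there is a compressor $\cC_\nu$ such that, for all $v\in\R^d$,
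\[
\E\,\cC_\nu(v)=\tilde v,\qquad \E\,\Lambda_\nu\big(\eta\,\cC_\nu(v)\big)\le20\,\ell^2\eta^2a(v)^2,
\]
and the expected message length is at most $Ca(v)\,\ell^3\log^4d$ bits.
\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{thm:tilt}
Let $P$ be any distribution on $\R^d$ with mean $\bar v$ and finite second moment. For every norm, Algorithm~\ref{alg:tilt} uses at most $2d/\eta^2$ messages and satisfies
\[
\E\dn{g_\ell-\bar v}\le180\,\ell^3\eta\,\big(1+\E\dn{v}^2\big).
\]
Its communication complexity is at most $C\,(1+\E\dn{v})\,\dfrac d{\eta^2}\,\ell^3\log^4d$.
\end{theorem}

Centering and a choice of $\eta$ give a bound in terms of the variance.

\begin{corollary}\label{cor:centered}
Suppose that $\E\dn{v-\bar v}^2\le S^2$ and $0<\delta\le S$. For a suitable $\eta$, centered \alg{TILT} returns $g$ with $\E\dn{g-\bar v}\le\delta$, and its communication complexity is
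\[
\cO\left(\frac{dS^2}{\delta^2}\log^{13}\frac{2dS}\delta+d\log\Big(2+\frac{\dn{\bar v}}S\Big)\right).
\]
\end{corollary}

For example, let $\mathcal F$ be any family of $[-1,1]$-valued statistics that spans a $d$-dimensional space. Equip this space with the supremum norm. Evaluation at a data point is then a vector in $\cB_*$. Hence $\tO(d/\delta^2)$ bits suffice to estimate the means of all statistics in $\mathcal F$ uniformly to accuracy $\delta$, whatever the size of $\mathcal F$ or of the data domain.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Fix any norm and any $\delta>0$. Suppose that, for all $v_1,\dots,v_n\in\cB_*$, a protocol sends at most $B$ bits in expectation and returns $g$ with $\E\dn{g-\frac1n\sum_iv_i}\le\delta$. Then
\[
B\ge d\min\Big\{n,\Big\lfloor\frac1{120\,\delta^2}\Big\rfloor\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:theta}
For every norm on $\R^d$, every $n$, and every $\delta\in(0,1/11]$, the communication complexity of estimating the mean of $v_1,\dots,v_n\in\cB_*$ to accuracy $\delta$ is $\widetilde\Theta(d\min\{n,\delta^{-2}\})$.
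\end{corollary}

\subsection{Nonconvex Optimization (\alg{TILT-VR})}

Assumption~\ref{ass:smooth} implies $\dn{\nabla f(x^0)}^2\le2L\Delta$, so only the case $\epsilon^2\le2L\Delta$ needs an algorithm.

\begin{theorem}\label{thm:opt}
Suppose that Assumptions~\ref{ass:smooth}--\ref{ass:mss} hold and $\epsilon^2\le2L\Delta$. Take $\gamma=\epsilon/(2L)$ and $T=\lceil4L\Delta/\epsilon^2\rceil$. Let $J$ be the least nonnegative integer with $2^J\ge\min\{T,\sigma/(L_\sigma\gamma)\}$, where $\sigma/0=\infty$, and let $\delta=\epsilon/(8(J+1))$. Then Algorithm~\ref{alg:vr} returns an $\epsilon$-solution with communication complexity
\[
\tO\left(d\Big[\frac{L\Delta}{\epsilon^2}+M^2+M\,\frac{L_\sigma\Delta}{\epsilon^2}\Big]\right),\qquad M:=\min\Big\{\sqrt n,\frac\sigma\epsilon\Big\},
\]
and oracle complexity
\[
\tO\left(\frac{L\Delta}{\epsilon^2}+\tau^2\Big[\frac{\sigma^2}{\epsilon^2}+\frac{\sigma L_\sigma\Delta}{\epsilon^3}\Big]\right).
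\]
\end{theorem}

Here a cohort must remain available during one call of \alg{Mean}. This requirement can be removed at the price of more samples.

\begin{corollary}\label{cor:oneshot}
In the setting of Theorem~\ref{thm:opt}, replace each call $\alg{Mean}(v,s,\delta)$ by centered \alg{TILT} on the law of $v$, with scale $\max\{s,\delta\}$ and accuracy $\delta$. Then every client evaluates at most two gradients and sends one message. The output is an $\epsilon$-solution, and both the number of clients and the communication complexity are
\begin{equation}\label{eq:oneshot}
\tO\left(d\Big[\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}+\frac{\sigma L_\sigma\Delta}{\epsilon^3}\Big]\right).
\end{equation}
The same holds for an infinite population of nodes.
\end{corollary}

\subsection{Comparison of Computation and Communication}

When $L$ and $L_\sigma$ are of the same order, the bracket in \eqref{eq:oneshot} is the optimal dimension-free Euclidean oracle complexity \cite{arjevani}. In a general norm, Algorithm~\ref{alg:vr} evaluates up to $\tau^2\le d$ times more gradients than this, but its communication bound stays the same.

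For instance, take $\norm{\cdot}=\norm{\cdot}_\infty$ and set the scale parameters to $1$. The method evaluates $\tO(d/\epsilon^3)$ gradients, each with $d$ coordinates. It sends only $\tO(d/\epsilon^3)$ bits, even when every gradient is computed on a different machine.

\appendix

\section{Auxiliary Facts}\label{sec:facts}

\begin{enumerate}
\item \textbf{Gaussian comparison} (\cite[Theorem 1.5]{bk}, with the bound on the KLS constant from \cite{klartag}). Let $X$ be a log-concave random vector in $\R^d$ with mean zero and identity covariance, and let $G$ be standard Gaussian. For every norm $\norm{\cdot}'$,
\begin{equation}\label{eq:bk}
\frac1{C\log d}\,\E\norm{G}'\le\E\norm{X}'\le C\log d\ \E\norm{G}'.
\end{equation}

\item \textbf{Rounding.} The ball $\cB_*$ contains an $r$-net with at most $(1+2/r)^d$ points. Hence any $v$ can be sent to accuracy $r$ with $\cO(d\log(2+\dn{v}/r))$ bits. To do so, send in unary the least $k\ge1$ with $\dn{v}\le2^kr$, followed by an index in an $r$-net of $2^kr\cB_*$.

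\item \textbf{Entropy power inequality.} Let $h$ denote differential entropy in nats. Independent bounded random vectors $U_j$ in $\R^d$ with bounded densities satisfy $e^{2h(\sum_jU_j)/d}\ge\sum_je^{2h(U_j)/d}$.

\item \textbf{Maximum entropy.} If $W$ has a density and $D=\E\dn{W}<\infty$, then $h(W)\le\ln\vol(\cB_*)+d\ln(eD)$. This follows by comparison with the density $(d/D)^de^{-d\dn{w}/D}/(d!\vol(\cB_*))$, using $d!\le d^d$.
\end{enumerate}

The first fact implies that averaging is effective in every norm for log-concave vectors. We will apply this to the server's search distribution. The clients' data remain arbitrary.

\begin{lemma}\label{lem:average}
There is a number $\kappa$ with $1\le\kappa\le C\log^2d$ such that, for all i.i.d.\ log-concave vectors $Y_1,\dots,Y_N$ with values in $\cB$,
\[
\E\Big\|\frac1N\sum_{j=1}^NY_j-\E Y_1\Big\|\le\frac\kappa{\sqrt N}.
\]
\end{lemma}

\begin{proof}
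Write $Y_j-\E Y_j=AX_j$, where $A$ is invertible and $X_j$ has identity covariance. The vector $X=N^{-1/2}\sum_jX_j$ is centered and has identity covariance. It is log-concave because convolution preserves log-concavity. Apply \eqref{eq:bk} to the norm $\norm{A\,\cdot\,}$, first for $X$ and then for $X_1$:
\[
\E\norm{AX}\le C\log d\ \E\norm{AG}\le C^2\log^2d\ \E\norm{AX_1}\le2C^2\log^2d.\qedhere
\]
\end{proof}

The next lemma recovers a vector in norm from $\ell$ approximate maximizers. We use it twice, once inside the compressor and once in Algorithm~\ref{alg:tilt}.

\begin{lemma}\label{lem:halving}
Let $Z\subseteq\cB$ be nonempty, compact and convex, and let $w\in\R^d$. Let $g_0=0$ and $g_{k+1}=g_k+\mu_kz_k$ for arbitrary points $z_0,\dots,z_{\ell-1}\in Z$. Define
\[
F_k(z):=\inp{z}{w-g_k}-\frac{\mu_k}2|z|^2,\qquad\Phi_k:=\max_ZF_k,\qquad e_k:=\Phi_k-F_k(z_k).
\]
Then
\[
\Phi_0\le\frac\eta2|w|^2,\qquad\Phi_{k+1}\le\Phi_k+2e_k,\qquad\max_{z\in Z}\inp{z}{w-g_\ell}\le\Phi_\ell+\frac\eta2 .
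\]
\end{lemma}

\begin{proof}
The first bound follows by maximizing $F_0$ over $\R^d$. The third follows from \eqref{eq:john} and $\mu_\ell\le\eta/d$.

For the second, let $z^*$ maximize $F_k$ over $Z$. First-order optimality gives, for all $z\in Z$,
\[
\inp{z}{w-g_k-\mu_kz^*}\le\inp{z^*}{w-g_k-\mu_kz^*}\le\Phi_k .
\]
Strong concavity gives $\frac{\mu_k}2|z^*-z_k|^2\le e_k$. Since $\mu_{k+1}=\mu_k/2$, every $z\in Z$ satisfies
\begin{align*}
F_{k+1}(z)&=\inp{z}{w-g_k-\mu_kz^*}+\mu_k\inp{z}{z^*-z_k}-\frac{\mu_k}4|z|^2\\
&\le\Phi_k+\mu_k|z^*-z_k|^2\le\Phi_k+2e_k.\qedhere
\end{align*}
\end{proof}

\section{Compressors Facts}

In this section we prove Theorem~\ref{thm:compressor}. Fix a log-concave measure $\nu$ on $\cB$. Let $Y,Y'\sim\nu$ be independent, and let $\pi$ be the law of $(Y-Y')/2$. The measure $\pi$ is symmetric, log-concave, and supported in $\cB$. Put $\Psi:=\Lambda_\pi$.

The function $\Psi$ is even and convex, vanishes at $0$, and equals $\Lambda_\nu(r/2)+\Lambda_\nu(-r/2)$. Using $\Lambda_\nu\ge0$ and $\cosh x\le\min\{e^{|x|},e^{x^2/2}\}$, we get
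\begin{equation}\label{eq:psi}
\Lambda_\nu(r)\le\Psi(2r),\qquad0\le\Psi(r)\le\min\Big\{\dn{r},\frac12\dn{r}^2\Big\}.
\end{equation}
Let $\Psi^*\ge0$ be the convex conjugate of $\Psi$. For $p>0$, define $Z_p:=\{z:\Psi^*(z)\le p\}$. By \eqref{eq:psi}, we have $\Psi^*(0)=0$ and $\Psi^*=\infty$ outside $\cB$. Thus $Z_p$ is a compact convex subset of $\cB$ that contains $0$.

The set $Z_p$ consists of barycenters of exponential tilts of $\pi$ with small relative entropy. We first show that it has a small cover.

\begin{lemma}\label{lem:cover}
Let $N=\lceil16\kappa^2/\eta^2\rceil$. The set $Z_p$ can be covered by at most $4e^{2Np}$ closed $\norm{\cdot}$-balls of radius $\eta$.
\end{lemma}

\begin{proof}
It suffices to bound the size of any finite set $Q\subset Z_p$ whose pairwise distances exceed $\eta$. After multiplying $Q$ by a number $\theta<1$ close to $1$, we may assume that $Q\subset\theta Z_p$.

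Fix $z\in Q$. For all $r$,
\[
\inp{r}{z}-\Psi(r)\le\theta p-(1-\theta)\Psi(r).
\]
Symmetry and Jensen's inequality give $\Psi(r)\ge\int|\inp{r}{y}|\,\pi(dy)-\ln2$, which tends to infinity with $|r|$. Hence the left side attains its maximum at some $r_z$, and $\nabla\Psi(r_z)=z$. The measure
\[
\pi_z(dy):=e^{\inp{r_z}{y}-\Psi(r_z)}\,\pi(dy)
\]
is log-concave, is supported in $\cB$, and has barycenter $z$. Moreover, $\mathrm{KL}(\pi_z\|\pi)=\Psi^*(z)\le p$.

Consider the events
\[
A_z:=\Big\{(y_1,\dots,y_N):\Big\|\frac1N\sum_jy_j-z\Big\|\le\frac\eta2\Big\},\qquad z\in Q .
\]
They are pairwise disjoint. Lemma~\ref{lem:average} and Markov's inequality give $\pi_z^{\otimes N}(A_z)\ge1/2$. By the data processing inequality,
\[
Np\ge\mathrm{KL}\big(\pi_z^{\otimes N}\|\pi^{\otimes N}\big)\ge\frac12\ln\frac1{\pi^{\otimes N}(A_z)}-\ln2 .
\]
Thus $\pi^{\otimes N}(A_z)\ge e^{-2Np}/4$ for every $z\in Q$. Disjointness now shows that $Q$ has at most $4e^{2Np}$ points.
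\end{proof}

We next turn this cover into a code for vectors of the dual ball.

\begin{lemma}\label{lem:code}
Let $\rho:=5\ell\eta$ and $\lambda>0$. There is a deterministic code $u\mapsto\hat u$ on $\cB_*$, of fixed length at most $3\ell+255\kappa^2\ell^2\lambda/\eta$ bits, such that
\[
\Psi\big(\lambda(u-\hat u)\big)\le\rho\lambda\qquad\text{for all }u\in\cB_* .
\]
\end{lemma}

\begin{proof}
Set $p=\rho\lambda$ and fix a cover from Lemma~\ref{lem:cover}. The encoder and the decoder both run the recursion of Lemma~\ref{lem:halving}, with $Z=Z_p$ and $w=u$.

At step $k$, the encoder names the first ball $D$ of the cover that contains the maximizer $z^*$ of $F_k$. Both parties then set
\[
z_k:=\arg\max_{z\in D\cap Z_p}\Big\{-\inp{z}{g_k}-\frac{\mu_k}2|z|^2\Big\},
\]
which requires no knowledge of $u$. Since $z^*$ is feasible in this problem,
\[
e_k\le\inp{z^*-z_k}{u}\le2\eta .
\]
Let $\hat u=g_\ell$ and $r=\lambda(u-\hat u)$. By Lemma~\ref{lem:halving} and $|u|\le1$,
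\begin{equation}\label{eq:support}
\max_{z\in Z_p}\inp{z}{r}\le\lambda(\eta+4\ell\eta)\le p .
\end{equation}

Now use $\Psi(r)=\sup_z\{\inp{z}{r}-\Psi^*(z)\}$. If $z\in Z_p$, the expression in braces is at most $p$ by \eqref{eq:support}. If $p<\Psi^*(z)<\infty$, then $pz/\Psi^*(z)\in Z_p$ by convexity. In that case \eqref{eq:support} gives $\inp{z}{r}\le\Psi^*(z)$, so the expression is at most $0$. Therefore $\Psi(r)\le p$.

Each of the $\ell$ indices takes at most $3+3Np$ bits. Substituting $N\le17\kappa^2/\eta^2$ and $p=5\ell\eta\lambda$ gives the stated length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compressor}]
\emph{Construction.} Let $a=a(v)$, $u=v/a\in\cB_*$, and $\lambda_j=a\eta2^{j+3}$. Define approximations $u_0,\dots,u_\ell$ of $u$ as follows.
\begin{itemize}
\item $u_0=0$.
\item For $1\le j<\ell$, $u_j$ is the codeword of $u$ from Lemma~\ref{lem:code} with $\lambda=\lambda_j$.
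\item $u_\ell$ is the first nearest point to $u$ in a fixed $\eta$-net of $\cB_*$ from Fact 2.
\end{itemize}
Set $\tilde v:=au_\ell$. This vector does not depend on $\nu$ and satisfies the two required norm bounds.

With probability $2^{-j}$, for $j=1,\dots,\ell$, the client sends $j$, $a$, and the indices of $u_{j-1}$ and $u_j$. The output is then
\[
\cC_\nu(v):=a2^j(u_j-u_{j-1}).
\]
With the remaining probability it sends the symbol $j=0$, and the output is $0$. The expectation telescopes to $\tilde v$.

\emph{The bound on $\Lambda_\nu$.} We claim that
\begin{equation}\label{eq:levels}
\Psi\big(\lambda_j(u-u_j)\big)\le a\rho\lambda_j,\qquad j=0,\dots,\ell .
\end{equation}
For $1\le j<\ell$ this follows from Lemma~\ref{lem:code}. For $j=0$, \eqref{eq:psi} bounds the left side by $\lambda_0^2/2=4a\eta\lambda_0$. For $j=\ell$, it bounds the left side by $\eta\lambda_\ell$. This proves the claim.

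Suppose that level $j\ge1$ is drawn. Then $2\eta\,\cC_\nu(v)=\frac12\lambda_{j-1}(u_j-u_{j-1})$. By \eqref{eq:psi}, and since $\Psi$ is even and convex,
\begin{align*}
\Lambda_\nu\big(\eta\,\cC_\nu(v)\big)
&\le\frac12\Psi\big(\lambda_{j-1}(u-u_{j-1})\big)+\frac12\Psi\big(\lambda_{j-1}(u-u_j)\big)\\
&\le\frac12a\rho\lambda_{j-1}+\frac14a\rho\lambda_j=4a^2\rho\eta\,2^j .
\end{align*}
The second line uses \eqref{eq:levels} and $\Psi(r/2)\le\Psi(r)/2$. Averaging over the levels gives $4\ell a^2\rho\eta=20\ell^2\eta^2a^2$.

\emph{Message length.} The level takes at most $\ell$ bits, and $a$ takes $a$ bits in unary. For $1\le j<\ell$, the index of $u_j$ takes at most $Ca\kappa^2\ell^22^j$ bits by Lemma~\ref{lem:code}. The index of $u_\ell$ takes at most $\lceil d\log_2(3/\eta)\rceil\le2\ell2^\ell$ bits, so it obeys the same bound. The expected length is therefore at most $Ca\kappa^2\ell^3$. It remains to recall that $\kappa\le C\log^2d$.
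\end{proof}

\section{Theorems with Proofs}

\subsection{Case of \alg{TILT}}

Every measure $\nu_t$ in Algorithm~\ref{alg:tilt} is log-concave and is determined by the transcript. There are countably many transcripts, so all codebooks can be fixed in advance.

For $v\sim P$, put $w:=\E\tilde v$ and $A:=\E a(v)^2$. Then
\begin{equation}\label{eq:w}
1\le A\le2+2\E\dn{v}^2,\qquad|w|^2\le\dn{w}^2\le A,\qquad\dn{w-\bar v}\le\eta A .
\end{equation}
We use the notation $F_k,\Phi_k,e_k$ of Lemma~\ref{lem:halving}, with this $w$ and $Z=\cB$. Let $\E_k$ denote expectation conditional on everything before phase $k$, and let $\beta:=2^{-\ell}$.

\begin{lemma}\label{lem:phase}
Every phase satisfies $\E_ke_k\le\beta\Phi_k+22\ell^2\eta A$.
\end{lemma}

\begin{proof}
Note that $F_k(y)=\inp{y}{w}-\psi_k(y)$. Let $U$ be uniform on $\cB$, let $\theta_t=m_1+\dots+m_t$, and define
\[
W_t:=\E_U\,e^{\eta\inp{U}{\theta_t}-\eta t\psi_k(U)},\qquad
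W_t':=\E_U\,e^{\eta\inp{U}{\theta_{t-1}}-\eta t\psi_k(U)} .
\]
We bound $\E_k\ln W_K$ from both sides.

\emph{Upper bound.} The definition of $\nu_t$ and Jensen's inequality give
\[
\ln\frac{W_t}{W_t'}=\eta\inp{y_t}{m_t}+\Lambda_{\nu_t}(\eta m_t),\qquad
\ln\frac{W_{t-1}}{W_t'}=\ln\int e^{\eta\psi_k}\,d\nu_t\ge\eta\psi_k(y_t).
\]
Subtract the second relation from the first and sum over $t$, using $W_0=1$. By Theorem~\ref{thm:compressor}, given the past, $m_t$ has mean $w$ and $\Lambda_{\nu_t}(\eta m_t)$ has mean at most $20\ell^2\eta^2A$. Since $F_k$ is concave,
\begin{equation}\label{eq:upper}
\E_k\ln W_K\le\eta\sum_{t=1}^K\E_kF_k(y_t)+20K\ell^2\eta^2A\le\eta K\big(\E_kF_k(z_k)+20\ell^2\eta A\big).
\end{equation}

\emph{Lower bound.} Let $z^*$ maximize $F_k$ over $\cB$. This point is determined before the phase begins. The set $(1-\beta)z^*+\beta\cB$ lies in $\cB$ and has relative volume $\beta^d$. Restrict the integral defining $W_K$ to this set, apply Jensen's inequality, and use $\E_k\theta_K=Kw$. This yields
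\begin{equation}\label{eq:lower}
\E_k\ln W_K\ge d\ln\beta+\eta K\,\E_UF_k\big((1-\beta)z^*+\beta U\big).
\end{equation}
Since $\E U=0$ and $F_k(0)=0$, concavity and \eqref{eq:john} give
\[
\E_UF_k\big((1-\beta)z^*+\beta U\big)=F_k\big((1-\beta)z^*\big)-\frac{\mu_k\beta^2}2\E|U|^2\ge(1-\beta)\Phi_k-\frac{\mu_k\beta^2d}2 .
\]

Combining \eqref{eq:upper} and \eqref{eq:lower}, we obtain
\[
\E_ke_k\le\beta\Phi_k+\frac{\mu_k\beta^2d}2+\frac{d\ell\ln2}{\eta K}+20\ell^2\eta A .
\]
By \eqref{eq:params}, the second term is at most $\eta$ and the third is at most $\ell^2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
Lemmas~\ref{lem:halving} and~\ref{lem:phase} give
\[
\Phi_0\le\frac{\eta A}2,\qquad\E\Phi_{k+1}\le(1+2\beta)\E\Phi_k+44\ell^2\eta A .
\]
Since $\ell\ge4$, we have $(1+2\beta)^\ell\le e^{1/2}\le2$. Hence $\E\Phi_\ell\le(1+88\ell^3)\eta A$. The last bound of Lemma~\ref{lem:halving} and \eqref{eq:w} now give
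\[
\E\dn{g_\ell-\bar v}\le\E\Phi_\ell+\frac\eta2+\eta A\le90\ell^3\eta A\le180\ell^3\eta\big(1+\E\dn{v}^2\big).
\]
Because $d/\eta^2>2^{\ell-1}\ge\ell$, the number of messages is $\ell K\le2d/\eta^2$. Theorem~\ref{thm:compressor} bounds the expected length of each.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:centered}]
We have $\E\dn{v_0}\le\dn{\bar v}+S$. By Fact 2 and Jensen's inequality, sending $c$ costs $\cO(d\log(2+\dn{\bar v}/S))$ bits in expectation.

Next, $\dn{v-c}\le\dn{v-\bar v}+\dn{v_0-\bar v}+S$, so $\E\dn{v-c}^2\le9S^2$. Apply Theorem~\ref{thm:tilt} conditionally on $c$ and take expectations. The error is at most $1800\ell^3\eta S$, and the additional cost is $\cO(d\eta^{-2}\ell^3\log^4d)$.

Choose $\eta=c_0(\delta/S)/\log^3(2dS/\delta)$, where $c_0>0$ is a sufficiently small absolute constant. Then $\ell=\cO(\log(2dS/\delta))$ and $1800\ell^3\eta\le\delta/S$. Substitution gives the stated cost.
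\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\min\{n,\lfloor1/(120\delta^2)\rfloor\}$. We may assume that $k\ge1$. Form $k$ groups of $\lfloor n/k\rfloor$ nodes. Give all nodes in group $j$ the same vector $U_j$, where $U_1,\dots,U_k$ are independent and uniform on $\cB_*$. Give the remaining nodes the zero vector. The mean is $q\sum_jU_j$, where $q=\lfloor n/k\rfloor/n\ge1/(2k)$.

Fix all random coins of the protocol. The inputs that produce a given transcript form a product set $A_1\times\dots\times A_k$. With $V=\vol(\cB_*)$, this transcript has probability $p=\prod_j(\vol(A_j)/V)$. If $p>0$, then conditionally on the transcript the vectors $U_j$ are independent and uniform on the sets $A_j$. Fact 3 and the arithmetic--geometric mean inequality give, under this conditioning,
\[
e^{2h(\sum_jU_j)/d}\ge\sum_j\vol(A_j)^{2/d}\ge k\,V^{2/d}p^{2/(kd)} .
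\]
The output $g$ is determined by the transcript. Applying Fact 4 to $\sum_jU_j-g/q$ shows that the conditional expected error is at least
\[
\frac{q\sqrt k}e\,p^{1/(kd)}\ge\frac{p^{1/(kd)}}{2e\sqrt k}.
\]

Complete transcripts form a prefix-free set, so their entropy in bits is at most their expected length. Averaging also over the coins gives $\E\log_2(1/p)\le B$. By Jensen's inequality,
\[
\delta\ge\frac{2^{-B/(kd)}}{2e\sqrt k}.
\]
Since $(4e)^2<120$, we have $2e\delta\sqrt k\le1/2$. Therefore $B\ge kd$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:theta}]
The lower bound is Theorem~\ref{thm:lower}. Corollary~\ref{cor:centered}, with $S=2$ and $P$ uniform on the inputs, gives $\tO(d/\delta^2)$ bits. Alternatively, all nodes can round their vectors by Fact 2, which costs $\cO(nd\log(1/\delta))$ bits.
\end{proof}

\subsection{Case of \alg{TILT-VR}}

\begin{lemma}\label{lem:mean}
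Let $\E v=\bar v$ and $\E\dn{v-\bar v}^2\le s^2$. Then $\alg{Mean}(v,s,\delta)$ returns $g$ with $\E\dn{g-\bar v}\le\delta$. Its communication complexity is $\tO(d\min\{n,1+s^2/\delta^2\})$, where the hidden logarithms are those of $d$ and $2+(\dn{\bar v}+s)/\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:type}, the expected distance between the cohort average and $\bar v$ is at most $\delta/2$. It remains to examine the two ways of sending this average.

Suppose first that $s^2/\delta^2\le n$. A uniformly chosen member of the cohort has the same unconditional law as $v$. The moment bounds in the proof of Corollary~\ref{cor:centered} use only these marginal laws. That proof therefore applies, with Theorem~\ref{thm:tilt} used conditionally on both $c$ and the cohort. The cohort average is learned to expected accuracy $\delta/2$ with $\tO(d(1+s^2/\delta^2))$ bits.

Suppose next that $s^2/\delta^2>n$. The rounding error is at most $\delta/2$ by the triangle inequality. The local average at node $i$ has expected norm at most $\E[\dn{v}\mid i]$. The mean of these bounds over $i$ is $\E\dn{v}\le\dn{\bar v}+s$. By Fact 2 and Jensen's inequality, the cost is $\cO(nd\log(2+(\dn{\bar v}+s)/\delta))$.
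\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Accuracy.} Every step has length at most $\gamma$. By Assumptions~\ref{ass:variance} and~\ref{ass:mss}, each call of \alg{Mean} therefore satisfies the hypothesis of Lemma~\ref{lem:mean}, conditionally on the past.

Passing from $t$ to $t'$ removes the lowest nonzero binary digit of $t$. Hence $g^t$ is a sum of at most $J+1$ outputs of \alg{Mean}, and their targets telescope to $\nabla f(x^t)$. It follows that
\[
\E\dn{g^t-\nabla f(x^t)}\le(J+1)\delta=\frac\epsilon8 .
\]
Smoothness and the identity $\inp{g^t}{u^t}=\dn{g^t}$ imply
\[
f(x^{t+1})\le f(x^t)-\gamma\dn{\nabla f(x^t)}+2\gamma\dn{g^t-\nabla f(x^t)}+\frac{L\gamma^2}2 .
\]
Summing over $t$ and taking expectations gives
\[
\E\dn{\nabla f(\widehat x)}\le\frac\Delta{\gamma T}+\frac\epsilon4+\frac{L\gamma}2\le\epsilon .
\]

\emph{Costs.} Since $\epsilon^2\le2L\Delta$, we have $T\le6L\Delta/\epsilon^2$ and $\gamma T\le3\Delta/\epsilon$. Also $J\le\lceil\log_2T\rceil$ and
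\[
\dn{\nabla f(x^t)}\le\sqrt{2L\Delta}+L\gamma T\le2\epsilon T .
\]
Let $s_t$ be the second argument of \alg{Mean} at step $t$. The minimality of $J$ gives $s_t\le\sigma$. Thus all logarithms in Lemma~\ref{lem:mean} are $\cO(\log(dT(2+\sigma/\epsilon)))$.

For each $j<J$, at most $T/2^j$ steps use the difference at scale $2^j$. If $2^J\ge T$, no step $t\ge1$ is divisible by $2^J$. Otherwise, there are at most $T/2^J$ such steps, and each has $s_t=\sigma\le L_\sigma\gamma2^J$. In both cases,
\begin{equation}\label{eq:sum}
\sum_{t=1}^{T-1}s_t\le(J+1)L_\sigma\gamma T\le\frac{3(J+1)L_\sigma\Delta}\epsilon .
\end{equation}

For $x\ge0$ we have $\min\{n,1+x^2\}\le1+x\min\{\sqrt n,x\}$. By Lemma~\ref{lem:mean}, step $0$ costs $\tO(d(1+M^2))$ bits and step $t\ge1$ costs $\tO(d(1+Ms_t/\epsilon))$ bits. Summing with \eqref{eq:sum} proves the communication bound.

Step $t$ evaluates at most $2+8\tau^2s_t^2/\delta^2$ gradients. Using $s_0=\sigma$, $s_t^2\le\sigma s_t$, and \eqref{eq:sum} proves the oracle bound.
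\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oneshot}]
By Corollary~\ref{cor:centered}, the call at step $t$ has expected error at most $\delta$ and costs $\tO(d(1+s_t^2/\delta^2))$ bits. The accuracy argument above is unchanged. Summing the costs with $s_0=\sigma$, $s_t^2\le\sigma s_t$, and \eqref{eq:sum} gives \eqref{eq:oneshot}.

Every message comes from a fresh client, so the message count in Theorem~\ref{thm:tilt} gives the same bound on the number of clients. No part of this argument uses the finiteness of $n$.
\end{proof}

\end{document}
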